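\documentclass{elsarticle}

\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Controlled weakly singular Volterra integral equations at the critical exponent: existence, relaxation and a logarithmic law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study control-affine Volterra equations with kernel $(t-s)^{\alpha-1}$, Lipschitz nonlinearities and a bounded control matrix. The cost is the sum of $\frac1p\int|u|^p$, a running cost of the state, and costs at prescribed instants. We treat the critical exponent $p=1/\alpha$, which includes the Abel kernel with quadratic cost. For instant costs that are bounded below and have uniformly continuous truncations, we find the necessary and sufficient condition for the cost to be weakly lower semicontinuous for every free term. Under this condition the cost extends to $L^p$ and attains its minimum. When it fails we identify the relaxed cost, provided that the relaxed instant costs have the same continuity. For $\alpha=1/2$ and convex quadratic instant costs, the condition amounts to a first-order identity and a Hessian bound with the sharp constant $1/(4\log2)$. If the control vector fields are smooth and bracket generating at the instants, and the instant costs attain their minima, then the optimal value under the bound $|u|\le N$ exceeds its limit by $(c+o(1))(\log N)^{1-p}$, where $c$ is given by Carnot--Carath\'eodory distances. Along subsequences, the optimal states then converge in logarithmic time to sub-Riemannian geodesics.
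\end{abstract}

\begin{keyword}
Singular Volterra integral equation, optimal control, instant costs, critical exponent, relaxation, second-order conditions, sub-Riemannian distance.
\end{keyword}

\end{frontmatter}

\section{Introduction.}

Let $0<\alpha<1$ and consider the state equation
\begin{align}\label{state}
y(t)=\eta(t)+\int_0^t\frac{f(t,s,y(s),u(s))}{(t-s)^{1-\alpha}}\,ds,\quad\text{a.e. }t\in[0,T],\qquad f(t,s,y,u)=b(t,s,y)+B(t,s,y)u,
\end{align}
where $y(t)\in\R^n$ and $u(t)\in\R^d$. Given instants $0<t_1<\dots<t_m\le T$, we want to minimize
\begin{align}\label{cost}
J(u)=J_0(u)+\sum_{i=1}^m h^i(y(t_i)),\qquad J_0(u)=\int_0^T\Big[\frac1p|u(t)|^p+g(t,y(t))\Big]dt .
\end{align}

Equation \eqref{state} covers control-affine Caputo systems of order $\alpha$. Lin and Yong \cite{ly} proved the maximum principle for singular Volterra equations with instant costs, and Moon \cite{moon} treated state constraints. Gasimov and Mahmudov \cite{gm} derived a second-order necessary condition for singular controls; see \cite{ym} for Caputo systems. This theory relies on the continuity of the state at the instants $t_i$, which is guaranteed for controls in $L^p$ only when $p>1/\alpha$. For the same reason, the linear-quadratic theory of Han, Lin and Yong \cite{hly} requires $\alpha>1/2$. Thus the Abel kernel with a quadratic cost, $\alpha=1/2$ and $p=2$, is left out. Before applying a maximum principle there, one has to know whether an optimal control exists, and what minimizing controls do if it does not.

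We study these questions for $p=1/\alpha$ and every $\alpha\in(0,1)$. At this exponent, a pulse of length $\delta$ and height $\delta^{-\alpha}$ placed just before $t_i$ has a fixed cost and moves $y(t_i)$ by a fixed amount as $\delta\to0$. We assume that $B$ is bounded, that $b$ and $B$ are Lipschitz in $y$, and that the $h^i$ satisfy mild continuity conditions. Theorem \ref{T1} shows that $J$ is weakly lower semicontinuous for all free terms exactly when no pulse is profitable, and deduces the existence of minimizers. Theorem \ref{T2} gives the relaxed problem when the relaxed instant costs are sufficiently continuous. Theorem \ref{T3} is a second-order test for the absence of profitable pulses. Theorem \ref{T4} treats bracket generating control fields. There the instant costs, and even constraints on $y(t_i)$, are ignored by the limit problem. The price of meeting them with $|u|\le N$ decays only like $(\log N)^{1-p}$, and we compute its coefficient. Although \eqref{state} is nonlocal, this coefficient is determined by the sub-Riemannian distance of an ordinary differential equation.

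Several ingredients have known counterparts. For a scalar linear equation, the logarithm is the one in the capacity of a point and in the limiting Sobolev inequalities \cite{ah,bw}. Our condition on pulses plays the role of quasiconvexity at the boundary \cite{bm}, and we separate pulses as in concentration-compactness \cite{lions}. For $\alpha=p=1$, concentrating controls produce the jumps studied in \cite{br}; the blow-up of minimizing controls for ordinary control-affine systems is studied in \cite{gs}. A forecast of the final state, similar to \eqref{forecast} below, is used for linear fractional systems in \cite{go}. The difficulty specific to our problem is that a control of bounded cost can act on arbitrarily many time scales, so that small errors are amplified without bound. We overcome it with a shadowing lemma, proved by the Lyapunov--Perron method. We do not treat $p<1/\alpha$.

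\section{Main Result.}

Throughout, $p=1/\alpha$, $p'=1/(1-\alpha)$ and $\Delta=\{(t,s):0\le s\le t\le T\}$. We assume that the following conditions hold for some $L>0$ and $\beta\in(0,\alpha]$.

$\bullet$ (A1): The free term $\eta$ is $\beta$-H\"older continuous. The maps $b:\Delta\times\R^n\to\R^n$ and $B:\Delta\times\R^n\to\R^{n\times d}$ satisfy $|B|\le L$ and
\begin{align*}
|b(t,s,y)-b(\bar t,\bar s,\bar y)|+|B(t,s,y)-B(\bar t,\bar s,\bar y)|\le L|y-\bar y|+L(1+|y|)(|t-\bar t|+|s-\bar s|)^\beta .
\end{align*}

$\bullet$ (A2): The function $g$ is measurable and bounded below, $g(\cdot,0)$ is integrable, and
\begin{align*}
|g(t,y)-g(t,\bar y)|\le L(1+|y|+|\bar y|)^L|y-\bar y| .
\end{align*}

Let $\mathcal C$ be the class of functions $h:\R^n\to\R$ that are bounded below and whose truncations $\min\{h,M\}$, $M\in\R$, are uniformly continuous. It contains the continuous coercive functions and the nonnegative quadratic forms.

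By Lemma \ref{L2} below, every $u\in L^p(0,T;\R^d)$ determines a state $y$, defined almost everywhere.

\begin{definition}
The \emph{forecast} of $y(t_i)$ at time $t<t_i$ is
\begin{align}\label{forecast}
X_i(t)=\eta(t_i)+\int_0^t\frac{f(t_i,s,y(s),u(s))}{(t_i-s)^{1-\alpha}}\,ds .
\end{align}
A control $u\in L^p$ is \emph{admissible} if $\int_0^{t_i}(t_i-s)^{\alpha-1}|u(s)|\,ds<\infty$ for every $i$. In that case \eqref{state} defines $y(t_i)=\lim_{t\uparrow t_i}X_i(t)$. Bounded controls are admissible.
\end{definition}

\begin{definition}
Put $F_i(y)=B(t_i,t_i,y)$. For $a\in\R^n$ and $v\in L^\infty(0,1;\R^d)$, let $y^{a,v}$ solve the \emph{frozen equation}
\begin{align}\label{frozen}
y^{a,v}(t)=a+\int_0^t\frac{F_i(y^{a,v}(s))v(s)}{(t-s)^{1-\alpha}}\,ds,\quad t\in[0,1].
\end{align}
A function $h$ is \emph{stable} at $t_i$ if
\begin{align}\label{stable}
h(a)\le h(y^{a,v}(1))+\frac1p\int_0^1|v|^p\,ds\qquad\text{for all }a\text{ and }v .
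\end{align}
The \emph{envelope} $\hat h(a)$ is the infimum over $v$ of the right side of \eqref{stable}. For $h^i$, both notions always refer to $t_i$.
\end{definition}

\begin{theorem}\label{T1}
Let (A1) and (A2) hold, and let $h^1,\dots,h^m\in\mathcal C$.

(i) The restriction of $J$ to bounded controls is sequentially lower semicontinuous in the weak topology of $L^p$, for every $\beta$-H\"older free term $\eta$, if and only if every $h^i$ is stable.

(ii) Suppose that every $h^i$ is stable. Then the limits
\begin{align*}
h^i[u]=\lim_{t\uparrow t_i}h^i(X_i(t))\in(-\infty,+\infty]
\end{align*}
exist for all $u\in L^p$. The extension $J(u)=J_0(u)+\sum_ih^i[u]$ is sequentially weakly lower semicontinuous on $L^p$. It attains its minimum, which equals the infimum of $J$ over bounded controls.

(iii) Suppose in addition that $\alpha\ge1/2$, that the truncations of each $h^i$ are Lipschitz, and that each $(1+\varepsilon)h^i$ is stable for some $\varepsilon>0$. Then every minimizer in (ii) is admissible, and so solves \eqref{state}--\eqref{cost} in the original sense.
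\end{theorem}

We shall compare \eqref{frozen} with the ordinary system
\begin{align}\label{ode}
\dot\xi(\theta)=F_i(\xi(\theta))\,\omega(\theta),\quad\theta\in[0,1].
\end{align}
The Carnot--Carath\'eodory distance $\dist_i(a,z)$ is the infimum of $\int_0^1|\omega|\,d\theta$ over the solutions joining $a$ to $z$. The \emph{orbit} of $a$ is the set of points at finite distance from $a$. We call $F_i$ \emph{bracket generating} if it is smooth and its columns, together with their iterated Lie brackets, span $\R^n$ at every point. By the Chow--Rashevskii theorem \cite{abb}, $\R^n$ is then a single orbit.

\begin{theorem}\label{T2}
Let (A1) and (A2) hold, and let $h^1,\dots,h^m\in\mathcal C$. Then $\hat h^i$ is the largest stable function below $h^i$, and it is constant on each orbit of \eqref{ode}. If every $\hat h^i$ belongs to $\mathcal C$, then for all $u\in L^p$
\begin{align}\label{relax}
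\inf\Big\{\liminf_{j\to\infty}J(u_j):\ u_j\in L^\infty,\ u_j\rightharpoonup u\text{ in }L^p\Big\}=J_0(u)+\sum_{i=1}^m\hat h^i[u].
\end{align}
The condition $\hat h^i\in\mathcal C$ holds in each of the following cases.

(a) $F_i$ is bracket generating. In this case $\hat h^i\equiv\inf h^i$.

(b) $\alpha\ge1/2$, and $\Theta_yF_i$ is constant for some bi-Lipschitz diffeomorphism $\Theta$ of $\R^n$ with bounded second and third derivatives.
\end{theorem}

The continuity of the envelope is not automatic. If $n=d=1$, $F_i(y)=\tanh y$ and $h(y)=|y-1|$, then $\hat h(0)=1$ while $\hat h=0$ on $(0,\infty)$.

\begin{theorem}\label{T3}
Let (A1) hold, $F=F_i$ and $h\in C^2(\R^n)$. Put $\kappa_\alpha=0$ for $\alpha<1/2$ and $\kappa_{1/2}=1/(4\log2)$.

(i) If $h$ is stable, then $h_yF\equiv0$. If moreover $\alpha\le1/2$, then $F^\top h_{yy}F\le\kappa_\alpha\,\mathrm{Id}$ everywhere.

(ii) Let $\alpha\le1/2$ and $h_yF\equiv0$. If a constant symmetric matrix $A$ satisfies $-A\le h_{yy}\le A$ and $F^\top AF\le\kappa_\alpha\,\mathrm{Id}$ everywhere, then $h$ is stable. In particular, for $\alpha\le1/2$ and convex quadratic $h$, the conditions in (i) are also sufficient.

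(iii) If $\alpha>1/2$, $h_yF\equiv0$, and $h$ and $h_{yy}$ are bounded, then $\varepsilon h$ is stable for all small $\varepsilon>0$.
\end{theorem}

In the last theorem $h^i$ may take the value $+\infty$, so constraints on $y(t_i)$ are included.

\begin{theorem}\label{T4}
Let (A1) and (A2) hold, and let every $F_i$ be bracket generating. Let $h^i:\R^n\to(-\infty,+\infty]$ be lower semicontinuous and attain a finite minimum, and let $K_i$ be its set of minimizers. Put
\begin{align*}
V_0=\min_{u\in L^p}J_0(u),\qquad\mathcal M=\{u\in L^p:J_0(u)=V_0\},\qquad V(N)=\inf_{|u|\le N}J(u).
\end{align*}
Then every $u^*\in\mathcal M$ is admissible and, with $y^*$ denoting its state,
\begin{align}\label{law}
\lim_{N\to\infty}(p\log N)^{p-1}\Big(V(N)-V_0-\sum_{i=1}^m\min h^i\Big)=\min_{u^*\in\mathcal M}\ \frac1p\sum_{i=1}^m\dist_i(y^*(t_i),K_i)^p .
\end{align}
Suppose that $|u_N|\le N$ and $J(u_N)\le V(N)+o((\log N)^{1-p})$. Then every sequence $N\to\infty$ has a subsequence along which $u_N$ converges in $L^p$ to a minimizer $u^*$ in \eqref{law}, and the states satisfy
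\begin{align*}
y_N(t_i-N^{-p\theta})\to\xi_i(\theta)\ \text{ in }L^1(\theta_0,1)\text{ for all }\theta_0\in(0,1),\qquad y_N(t_i)\to\xi_i(1).
\end{align*}
Here $\xi_i$ is a shortest solution of \eqref{ode} from $y^*(t_i)$ to $K_i$, with $|\omega|$ constant.
\end{theorem}

In the setting of Theorem \ref{T4}, an admissible optimal control therefore exists only if some minimizer of $J_0$ already satisfies $y^*(t_i)\in K_i$ for every $i$.

The proofs use six lemmas. Fix
\begin{align*}
r=\max\{2p',4/\beta\},\qquad\frac1q=\frac1p+\frac1r,\qquad\gamma=\frac\beta8 ,
\end{align*}
so that $r>\max\{p,p'\}$ and $1<q<p$. Controls range over a ball $\|u\|_p\le R$, and $C$ denotes constants depending on the data and $R$. Functions are extended by zero in convolutions, and $I\phi(t)=\int_{-\infty}^t(t-s)^{\alpha-1}\phi(s)\,ds$. The Hardy--Littlewood inequality \cite{hl} states that $I:L^{q_1}(\R)\to L^{r_1}(\R)$ is bounded if $p'<r_1<\infty$ and $1/q_1=\alpha+1/r_1$. In particular $I$ maps $L^q$ to $L^r$, and
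\begin{align}\label{HL}
\|I(vz)\|_{r_1}\le C_{r_1}\|v\|_p\|z\|_{r_1}.
\end{align}
The first lemma is an endpoint version of the singular Gronwall inequality of \cite{ly}.

\begin{lemma}\label{L1}
Let $p'<r_1<\infty$. Let $v\in L^p$ and $a,z\in L^{r_1}$ be nonnegative functions on an interval, with $z\le a+I(vz)$. Then $\|z\|_{r_1}\le C\|a\|_{r_1}$, where $C$ depends only on $\alpha$, $r_1$ and a bound for $\|v\|_p$.
\end{lemma}

\begin{proof}
Split the interval into at most $(2C_{r_1}\|v\|_p)^p+1$ pieces, on each of which the $L^p$ norm of $v$ is at most $1/(2C_{r_1})$. By \eqref{HL}, the norm of $z$ on a piece is at most $2\|a\|_{r_1}$ plus $2C_{r_1}\|v\|_p$ times its norm on the preceding pieces. Induction finishes the proof.
\end{proof}

Write $G(u)=\int_0^Tg(t,y(t))\,dt$.

\begin{lemma}\label{L2}
Equation \eqref{state} has a unique solution in $L^r$. It is bounded in each $L^{r_1}$, $r_1<\infty$, uniformly for $\|u\|_p\le R$. For two such controls and $t<t_i$,
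\begin{align}\label{lip}
|G(u)-G(\bar u)|\le C\|u-\bar u\|_q,\qquad|X_i(t)-\bar X_i(t)|\le C(t_i-t)^{\alpha-1}\|u-\bar u\|_{L^q(0,t)} .
\end{align}
Moreover, $G(u)$ and $X_i(t)$, for fixed $t<t_i$, are sequentially weakly continuous in $u\in L^p$.
\end{lemma}

\begin{proof}
Use the partition from Lemma \ref{L1} with $v=L(1+|u|)$. On successive pieces, the right side of \eqref{state} is a contraction in $L^{r_1}$ for $r_1>p'$. This gives existence and uniqueness, and Lemma \ref{L1} gives the bounds. Next,
\begin{align*}
|\bar y-y|\le|P(\bar u-u)|+LI\big((1+|\bar u|)|\bar y-y|\big),\qquad P\phi(t)=\int_0^t\frac{B(t,s,y(s))\phi(s)}{(t-s)^{1-\alpha}}\,ds .
\end{align*}
Hence $\|\bar y-y\|_{L^r(0,t)}\le C\|P(\bar u-u)\|_{L^r(0,t)}\le C\|\bar u-u\|_{L^q(0,t)}$, and \eqref{lip} follows by H\"older's inequality. By Young's inequality, the part of $P:L^p\to L^r$ with $t-s<\delta$ has norm $O(\delta^{1/r})$. The remaining part has a bounded kernel, so $P$ is compact. Thus $u_j\rightharpoonup u$ implies $y_j\to y$ in $L^r$, which gives the last assertion.
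\end{proof}

In particular, $J_0$ attains its minimum on $L^p$. We shall use \eqref{lip} together with the bound $\|u-\bar u\|_q\le2R\delta^{1/r}$, valid when $u=\bar u$ outside a set of measure $\delta$.

We now pass to logarithmic time. Choose $c_*\ge1$ so that the \emph{windows} $W_i(c)=(t_i-e^{-c},t_i)$ are disjoint subsets of $(0,T)$ for $c\ge c_*$. For $\tau>-\log t_i$ put
\begin{align*}
x_i(\tau)=X_i(t_i-e^{-\tau}),\qquad w_i(\tau)=e^{-\alpha\tau}u(t_i-e^{-\tau}).
\end{align*}
We omit $i$ when one instant is considered. Since $\alpha p=1$, we have $\int_c^\infty|w|^p\,d\tau=\int_{W_i(c)}|u|^p\,dt$. A control is admissible exactly when every $w_i$ is integrable. Define
\begin{align*}
k(\tau)=(1-e^{-\tau})^{\alpha-1}-1\quad(\tau>0),\qquad\mu(c)=\|e^{-|\cdot-c|/8}w\|_p,\qquad\chi(c)=e^{-\gamma c}+\mu(c)^2 .
\end{align*}
Then $\mu(c)\to0$ as $c\to\infty$, and $\sum_{l\in\mathbb Z}\mu(l)^p\le C$. Also $0\le k(\tau)\le C\tau^{\alpha-1}e^{-\tau/2}$, so $k\in L^{r_1}$ for $1\le r_1<p'$. By Young's and H\"older's inequalities,
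\begin{align}\label{quad}
\int|\phi|\,(k*|\phi|)\le
\begin{cases}
C\|\phi\|_p^2,&p\le2,\\
C\Lambda^{1-2/p}\|\phi\|_p^2,&p\ge2,\ \phi\text{ supported in an interval of length }\Lambda .
\end{cases}
\end{align}

\begin{lemma}\label{L3}
For every $c\ge c_*$, the forecast satisfies on $(c,\infty)$
\begin{align}\label{log}
x'=F\big(x+k*(1_{(c,\infty)}x')\big)w+\rho_c,\qquad\|e^{\gamma(\cdot-c)}\rho_c\|_{L^q(c,\infty)}\le C\chi(c).
\end{align}
Moreover, for $S\ge c$,
\begin{align}\label{tail}
|x(S)-x(c)|\le L\int_c^S|w|\,d\tau+Ce^{-\gamma c},\qquad\int_{c_*}^\infty|y(t_i-e^{-\tau})-x(\tau)|^r\,d\tau\le C .
\end{align}
\end{lemma}

\begin{proof}
Let $t=t_i-e^{-\tau}$ and $s=t_i-e^{-\sigma}$. Then $x'=e^{-\alpha\tau}b(t_i,t,y)+B(t_i,t,y)w$, and
\begin{align*}
(t-s)^{\alpha-1}=(1+k(\tau-\sigma))(t_i-s)^{\alpha-1}.
\end{align*}
Hence $y(t)=x(\tau)+k*x'(\tau)+\psi(\tau)$, where
\begin{align*}
\psi(\tau)=\eta(t)-\eta(t_i)+\int_0^t\frac{f(t,s,y(s),u(s))-f(t_i,s,y(s),u(s))}{(t-s)^{1-\alpha}}\,ds .
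\end{align*}
The function $Z=1+|y|+I((1+|y|)(1+|u|))$ is bounded in $L^r(0,T)$ by \eqref{HL}. Consequently $e^{-\tau/r}Z$ is bounded in $L^r(d\tau)$. By (A1), $|\psi|\le Ce^{-\beta\tau}Z$, and $\rho=x'-F(x+k*x')w$ satisfies
\begin{align*}
|\rho|\le Ce^{-\beta\tau/2}Z\,(e^{-\beta\tau/2}+|w|).
\end{align*}
As $\beta/2-\gamma\ge1/r$, H\"older's inequality gives $\|e^{\gamma\tau}\rho\|_q\le C$. Since $|x'|\le L|w|+|\rho|$, the first estimate in \eqref{tail} follows. The second holds because $\psi$, $k*|w|$ and $k*|\rho|$ are bounded in $L^r$.

Finally, $|\rho_c-\rho|\le L|w|\;k*(1_{(-\infty,c)}|x'|)$. For $\sigma<c<\tau$ we have
\begin{align*}
e^{\gamma(\tau-c)}k(\tau-\sigma)\le C(\tau-\sigma)^{\alpha-1}e^{-(\tau-c)/4}e^{-(c-\sigma)/4}.
\end{align*}
Using H\"older's inequality and $I:L^q\to L^r$, we obtain
\begin{align*}
\|e^{\gamma(\cdot-c)}(\rho_c-\rho)\|_{L^q(c,\infty)}\le C\mu(c)\,\|e^{-|\cdot-c|/4}x'\|_q\le C\mu(c)\big(\mu(c)+e^{-\gamma c}\big).
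\end{align*}
This proves \eqref{log}.
\end{proof}

By \eqref{lip} and \eqref{tail}, $x_i(\infty)$ depends continuously on $u\in L^p$ among the controls that vanish on a fixed window $W_i(c)$.

For the frozen equation, with instant $1$, we have $\psi=\rho=0$. The substitution $y^{a,v}=z+k*z'$ makes it equivalent to
\begin{align}\label{exact}
z'=F(z+k*z')w,\qquad z(-\infty)=a,
\end{align}
and this equation is invariant under translations of $\tau$. So for every compactly supported $w\in L^p(\R)$ it has a unique solution with $z'\in L^q$. Put $E(a,w)=z(+\infty)$. As in Lemma \ref{L2}, $E$ is continuous on $\R^n\times L^p(0,S)$ for each $S$. Setting a bounded $v$ equal to zero on $(1-\delta,1)$ changes $y^{a,v}(1)$ by $O(\delta^\alpha)$. Hence, for continuous $h$,
\begin{align}\label{env}
\hat h(a)=\inf_w\Big\{h(E(a,w))+\frac1p\|w\|_p^p\Big\},
\end{align}
where $w$ may range over all compactly supported functions in $L^p$, or only over the bounded ones.

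Let $\varepsilon_0>0$. A cell $(l,l+1)$, $l\in\mathbb Z$, is \emph{loud} if $\|w\|_{L^p(l,l+1)}>\varepsilon_0$. An open interval is \emph{quiet} if it meets no loud cell. The next lemma replaces a piece of the forecast by an exact solution of \eqref{exact}. Its constants do not depend on the length of the piece.

\begin{lemma}\label{L4}
There is $\varepsilon_0>0$, depending only on $\alpha,\beta,L$, with the following property. Let $c_*\le c\le S_0\le S\le S_0+M$, and let $(c,S_0)$ be quiet. Then there is $a\in\R^n$ such that
\begin{align*}
|a-x(c)|\le C\chi(c),\qquad|E(a,1_{(c,S)}w)-x(S)|\le C_Me^{-\gamma(S_0-c)},
\end{align*}
where $C$ does not depend on $M$. If $S=S_0$, then $E(a,1_{(c,S)}w)=x(S)$.
\end{lemma}

\begin{proof}
In this proof all convolutions start at $c$. Let $Y=x+k*x'$. We look for a solution of \eqref{exact} on $(c,S_0)$ of the form $z(\tau)=x(\tau)-\int_\tau^{S_0}v$. By \eqref{log}, this means
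\begin{align}\label{LP}
v=[F(Y+\Gamma v)-F(Y)]w-\rho_c,\qquad\Gamma v(\tau)=k*v(\tau)-\int_\tau^{S_0}v .
\end{align}
We have $e^{\gamma\tau}|\Gamma v|\le H*(e^{\gamma\cdot}|v|)$, where $H(\tau)=e^{\gamma\tau}k(\tau)$ for $\tau>0$ and $H(\tau)=e^{\gamma\tau}$ for $\tau<0$. The Hardy--Littlewood inequality for neighbouring cells, and the decay of $H$ for the others, give
\begin{align*}
\|H*\phi\|_{L^r(l,l+1)}\le C\sum_{l'}e^{-\gamma|l-l'|}\|\phi\|_{L^q(l',l'+1)} .
\end{align*}
H\"older's inequality on each cell and Young's inequality for sequences then yield
\begin{align*}
\big\||w|\,(H*\phi)\big\|_{L^q(c,S_0)}\le C\varepsilon_0\|\phi\|_q,
\end{align*}
with $C$ depending only on $\alpha$ and $\beta$. For small $\varepsilon_0$, the right side of \eqref{LP} is therefore a contraction with constant $1/2$ in the norm $\|e^{\gamma(\cdot-c)}v\|_{L^q(c,S_0)}$. Its fixed point has norm at most $C\chi(c)$. Put $a=z(c)$. Then $|a-x(c)|\le\|v\|_1\le C\chi(c)$ and $z(S_0)=x(S_0)$.

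Continue $z$ to $(S_0,S)$ by \eqref{exact} and put $v=z'-x'$ there. Then \eqref{LP} still holds. Since $1+k(\tau)\le C_M\tau^{\alpha-1}$ on $(0,M]$, we have on $(S_0,S)$
\begin{align*}
|\Gamma v|\le k*(1_{(c,S_0)}|v|)+C_MI\big(1_{(S_0,S)}(L|w||\Gamma v|+|\rho_c|)\big).
\end{align*}
By the weighted bounds on $v$ and $\rho_c$, the terms not containing $\Gamma v$ are at most $C_Me^{-\gamma(S_0-c)}$ in $L^r(S_0,S)$. Lemma \ref{L1} gives a bound of the same form for $\Gamma v$. By \eqref{LP}, it also holds for $\int_{S_0}^S|v|\ge|z(S)-x(S)|$.
\end{proof}

The next two lemmas describe the effect of a short pulse and of a slow motion.

\begin{lemma}\label{L5}
Let $u$ be bounded, with state $y$, and let $\bar w_1,\dots,\bar w_m$ be bounded and compactly supported. There are bounded controls $u_j\rightharpoonup u$ such that
\begin{align*}
J_0(u_j)\to J_0(u)+\frac1p\sum_i\|\bar w_i\|_p^p,\qquad y_j(t_i)\to E_i(y(t_i),\bar w_i).
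\end{align*}
\end{lemma}

\begin{proof}
We may assume that the supports lie in $[0,M]$. Let $u_j=u$ outside the windows $W_i(j)$, and define it inside them by $w_{i,j}(\tau)=\bar w_i(\tau-2j)$, $\tau>j$. Then $u_j\rightharpoonup u$, and the limit of $J_0(u_j)$ follows from Lemma \ref{L2}.

Fix $i$. For fixed $c$ we have $x_j(c)\to x(c)$. On $(c,j)$ we have $|w_j|\le\|u\|_\infty e^{-\alpha\tau}$, so \eqref{tail} gives $x_j(j)\to y(t_i)$. Also $\chi_j(j)\to0$. Apply Lemma \ref{L4} with $c=j$, $S_0=2j$ and $S=2j+M$. By the continuity of $E$, we get $x_j(2j+M)\to E(y(t_i),\bar w_i)$. By \eqref{tail}, $y_j(t_i)$ has the same limit.
\end{proof}

\begin{lemma}\label{L6}
Let $\|u_j\|_p\le R$, $c_j\to\infty$, $\Lambda_j\to\infty$ and $\mu_j(c_j)\to0$. For $\theta\in[0,1]$ put
\begin{align}\label{scale}
\xi_j(\theta)=x_j(c_j+\Lambda_j\theta),\qquad\omega_j(\theta)=\Lambda_jw_j(c_j+\Lambda_j\theta).
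\end{align}
If $\xi_j(0)\to a$ and $\omega_j\rightharpoonup\omega$ in $L^p(0,1)$, then $\xi_j$ converges uniformly to the solution $\xi$ of \eqref{ode} with $\xi(0)=a$.
\end{lemma}

\begin{proof}
Let $\phi$ and $\psi$ be the restrictions of $|w_j|$ and $|\rho_{c_j}|$ to $(c_j,c_j+\Lambda_j)$. By \eqref{log},
\begin{align*}
\int_0^1|\dot\xi_j-F(\xi_j)\omega_j|\,d\theta\le\|\psi\|_1+L\int\phi\,(k*\psi)+L^2\int\phi\,(k*\phi).
\end{align*}
We have $\|\psi\|_1+\|\psi\|_q\le C\chi_j(c_j)\to0$. So $k*\psi\to0$ in $L^1\cap L^r$, and hence in $L^{p'}$. Also $\|\phi\|_p=\Lambda_j^{-1/p'}\|\omega_j\|_p$. By \eqref{quad}, the last term is $O(\Lambda_j^{-2/p'})$ if $p\le2$ and $O(\Lambda_j^{-1})$ if $p\ge2$. Thus all three terms tend to zero. Since $\int_0^\theta F(\xi)(\omega_j-\omega)\to0$ uniformly in $\theta$, the ordinary Gronwall inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T1}.}

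\emph{Step 1: the limits $h^i[u]$.} Let every $h^i$ be stable. Truncations of a stable function are stable, and a supremum of lower semicontinuous functionals is lower semicontinuous. In Steps 1 and 2 we may therefore assume that the $h^i$ are bounded, with a common modulus of continuity $\varpi$.

If $(c,S)$ is quiet, Lemma \ref{L4} and \eqref{env} give
\begin{align}\label{basic}
h(x(c))\le h(x(S))+\frac1p\int_c^S|w|^p\,d\tau+\varpi(C\chi(c)).
\end{align}
If $S-M\ge c$ and only $(c,S-M)$ is quiet, the same holds with the extra term $\varpi(C_Me^{-\gamma(S-M-c)})$. For a fixed control, $(c,\infty)$ is quiet for large $c$, and $\chi(c)\to0$. Hence $\limsup_{c\to\infty}h(x(c))\le\liminf_{S\to\infty}h(x(S))$, and $h[u]$ exists.

\emph{Step 2: lower semicontinuity.} Let $u_j\rightharpoonup u$. We may assume that $J(u_j)$ converges. Fix an instant. Each $w_j$ has at most $(R/\varepsilon_0)^p$ loud cells. After passing to a subsequence, some of these stay in a fixed bounded set. The others form $\nu\le(R/\varepsilon_0)^p$ groups, each of diameter at most some fixed $D$, whose positions and mutual distances tend to infinity.

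Fix $\delta>0$ and an integer $c\ge c_*$ to the right of the bounded set, with $e^{-\gamma c}\le\delta^2$. Since $\sum_l\mu_j(l)^p\le C$, there is $M'$, independent of $j$, such that any $M'$ consecutive integers contain one with $\mu_j\le\delta$. Choose such an integer $c_j^0\in[c,c+M']$. For $1\le l\le\nu$, choose such an integer $c_j^l$ to the right of the $l$-th group and within distance $M'$ of it. Put $M=M'+D$.

We have $c_j^l-c_j^{l-1}\to\infty$, and for large $j$ the intervals $(c_j^{l-1},c_j^l-M)$ and $(c_j^\nu,\infty)$ are quiet. Apply \eqref{basic} on each $(c_j^{l-1},c_j^l)$, with the extra term, and on $(c_j^\nu,\infty)$. The extra terms tend to zero as $j\to\infty$. Adding the inequalities gives
\begin{align*}
h(x_j(c_j^0))\le h[u_j]+\frac1p\int_c^\infty|w_j|^p\,d\tau+(\nu+1)\varpi(2C\delta^2)+o(1).
\end{align*}
The integers $c_j^0$ lie in a finite set. By Lemma \ref{L2}, the lower limit of the left side is at least $\inf_{\tau\ge c}h(x(\tau))$.

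Do this at all instants with a common $c$, and use the weak lower semicontinuity of the norm outside the windows. We get
\begin{align*}
\lim_jJ(u_j)\ge G(u)+\frac1p\int_{[0,T]\setminus\bigcup_iW_i(c)}|u|^p\,dt+\sum_i\inf_{\tau\ge c}h^i(x_i(\tau))-C\varpi(2C\delta^2),
\end{align*}
with $C$ independent of $c$ and $\delta$. Letting $c\to\infty$ and then $\delta\to0$ gives $\lim_jJ(u_j)\ge J(u)$.

We now return to the untruncated $h^i$. Since $J(u)\ge\frac1p\|u\|_p^p-C$ and $J(0)<\infty$, the minimum is attained.

\emph{Step 3: approximation.} We show that if $J(u)<\infty$, there are bounded $u_j\to u$ in $L^p$ with $J(u_j)\to J(u)$. Set $u$ equal to zero on $W_m(c)$. This does not change $h^i[u]$ for $i<m$. By \eqref{tail}, the new state at $t_m$ is $x_m(c)+O(e^{-\gamma c})$. As $h^m\in\mathcal C$, the new cost tends to $J(u)$ when $c\to\infty$.

Fix a large $c$ and repeat the operation at $t_{m-1},\dots,t_1$ in turn. The states at the instants already treated depend continuously on the control, since it vanishes on fixed windows there. For the same reason, we may finally replace the control by a bounded truncation. This completes the proof of (ii), and of the sufficiency in (i).

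\emph{Step 4: necessity.} Fix $i$ and $a\in\R^n$. The free term $\eta(t)=a-\int_0^t(t-s)^{\alpha-1}b(t,s,a)\,ds$ is $\beta$-H\"older, and the control $u=0$ has the state $y\equiv a$. Apply Lemma \ref{L5} with an arbitrary pulse $\bar w$ at $t_i$ and zero pulses at the other instants. Lower semicontinuity gives $h^i(a)\le h^i(E_i(a,\bar w))+\frac1p\|\bar w\|_p^p$. By \eqref{env}, $h^i$ is stable.

\emph{Step 5: proof of (iii).} Let $u$ be a minimizer. We show by downward induction on $i$ that $\int e^{\delta\tau}|w_i|^p\,d\tau<\infty$ for some $\delta>0$, which implies $w_i\in L^1$. Below, $\lambda>0$ and $C$ may depend on $u$, but not on $c$.

Assume the claim for all indices greater than $i$. For large $c$ and $l\ge i$ put $c_l=(2r)^{i-l}c$. Let $\bar u$ be $u$ set equal to zero on the windows $W_l(c_l)$, $l\ge i$. Then $\bar x_i(c)=x_i(c)$, and \eqref{lip} gives
\begin{align*}
|G(\bar u)-G(u)|\le Ce^{-c_m/r},\qquad|\bar x_l(c_l)-x_l(c_l)|\le Ce^{c_l-c_{l-1}/r}=Ce^{-c_l}\quad(l>i).
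\end{align*}
By \eqref{tail} and the induction hypothesis, $\bar y(t_i)=x_i(c)+O(e^{-\lambda c})$ and $\bar y(t_l)=y(t_l)+O(e^{-\lambda c})$ for $l>i$. The numbers $h^l[u]$ are finite, so near these points each $h^l$ agrees with a fixed Lipschitz truncation. The inequality $J(u)\le J(\bar u)$, followed by \eqref{basic} for a truncation of $(1+\varepsilon)h^i$, gives
\begin{align*}
\frac1p\int_c^\infty|w|^p\le h^i(x(c))-h^i[u]+Ce^{-\lambda c}\le\frac1{(1+\varepsilon)p}\int_c^\infty|w|^p+C\mu(c)^2+Ce^{-\lambda c}.
\end{align*}
Since $p\le2$ and $\mu$ is bounded, there is $c_0$ such that
\begin{align}\label{hole}
\int_c^\infty|w|^p\,d\tau\le C\int e^{-p|\tau-c|/8}|w|^p\,d\tau+Ce^{-\lambda c},\qquad c\ge c_0 .
\end{align}

We conclude by a hole-filling argument. Let $\varphi(c)=\min\{e^{\delta(c-c_0)},M\}$, where $M\ge1$ and $0<\delta\le\min\{1/16,\lambda/2\}$. Then $\int_{c_0}^\tau\varphi\ge(\varphi(\tau)-1)/\delta$ for $\tau\ge c_0$, and $\varphi(c)\le e^{\delta|c-\tau|}\varphi(\tau)$. Multiply \eqref{hole} by $\varphi(c)$ and integrate over $c\ge c_0$:
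\begin{align*}
\frac1\delta\int_{c_0}^\infty(\varphi-1)|w|^p\,d\tau\le C\int_{c_0}^\infty\varphi|w|^p\,d\tau+C .
\end{align*}
Here $C$ is independent of $\delta$ and $M$. For small $\delta$, this bounds $\int\varphi|w|^p$ independently of $M$. Letting $M\to\infty$ proves the claim. \qed

\subsection{Proof of Theorem \ref{T2}.}

Apply Lemma \ref{L5} to the frozen equation itself, with a bounded control $v$ and a pulse $\bar w$. It gives
\begin{align*}
\hat h(a)\le h\big(E(y^{a,v}(1),\bar w)\big)+\frac1p\|\bar w\|_p^p+\frac1p\|v\|_p^p .
\end{align*}
Taking the infimum over $\bar w$ shows that $\hat h$ is stable. Clearly $\hat h\le h$, and \eqref{stable} shows that every stable function below $h$ is below $\hat h$.

By \eqref{env}, $\hat h$ is upper semicontinuous. Let $\bar a$ lie in the orbit of $a$, and let a bounded $\omega$ steer \eqref{ode} from $a$ to $\bar a$. Put $w_j(\tau)=j^{-1}\omega(\tau/j-1)$ on $(j,2j)$ and $w_j=0$ elsewhere. Then $\|w_j\|_p\to0$, and $E(a,w_j)\to\bar a$ by Lemma \ref{L6}. Stability and upper semicontinuity give $\hat h(a)\le\hat h(\bar a)$. By symmetry, $\hat h$ is constant on the orbit. As $\inf h\le\hat h\le h$, this also proves (a).

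Suppose that every $\hat h^i\in\mathcal C$, and denote the right side of \eqref{relax} by $\hat J(u)$. We have $J\ge\hat J$ on bounded controls, so Theorem \ref{T1}(ii) gives the inequality $\ge$ in \eqref{relax}. For bounded $u$, the opposite inequality follows from Lemma \ref{L5} and \eqref{env}. It extends to all $u$ with $\hat J(u)<\infty$ by Step 3 above and a diagonal argument. That argument is legitimate because controls of bounded cost lie in a ball of $L^p$, on which the weak topology is metrizable.

It remains to prove (b). The function $\min\{\hat h,M\}$ is the envelope of $\min\{h,M\}$, and only pulses in a fixed ball of $L^p$ matter for this envelope. So it suffices to prove
\begin{align*}
|E(a,w)-E(\bar a,w)|\le C|a-\bar a|
\end{align*}
for bounded $w$ with compact support in $[0,\infty)$ and $\|w\|_p\le R$.

Let $z,\bar z$ be the two solutions of \eqref{exact}. Put $D(\tau)=\max_{[0,\tau]}|z-\bar z|$ and $\zeta=|k*(z'-\bar z')|$. We have $|z'-\bar z'|\le L|w|(D+\zeta)$, and $D$ is nondecreasing. Iteration gives $\zeta\le DZ$, where $Z$ is the locally bounded solution of
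\begin{align*}
Z=Lk*\big(|w|(1+Z)\big).
\end{align*}
Young's inequality bounds $k*|w|$ in $L^r$ and, since $p\le p'$, in $L^{p'}$. Lemma \ref{L1} gives $\|Z\|_r\le C$. Hence $|w|Z$ is bounded in $L^q$, and $k*(|w|Z)$ is bounded in $L^q\cap L^r\subset L^{p'}$. Therefore $\|Z\|_{p'}\le C$ and $\int|w|Z\le C$.

Let $F_0$ be the constant matrix $\Theta_yF$. Then
\begin{align*}
\Theta(z)'=F_0w+\big[\Theta_y(z)-\Theta_y(z+k*z')\big]z' .
\end{align*}
The bracket is bounded by $C\min\{1,k*|w|\}$. It differs from the bracket for $\bar z$ by at most $C(D\,(k*|w|)+\zeta)$. Thus $|(\Theta(z)-\Theta(\bar z))'|\le C|w|ZD$. Since $\Theta$ is bi-Lipschitz, Gronwall's inequality gives $D\le C|a-\bar a|$. \qed

\subsection{Proof of Theorem \ref{T3}.}

Take $v\in\R^d$ and $w=\varepsilon v1_{(0,S)}$ in \eqref{exact}. Then $z'=\varepsilon F(a)v+O(\varepsilon^2)$ on $(0,S)$, while the pulse costs $\varepsilon^pS|v|^p/p=o(\varepsilon)$. If $h$ is stable, it follows that $h_y(a)F(a)v\ge0$ for all $a$ and $v$. So $h_yF\equiv0$.

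Suppose now that $h_yF\equiv0$. For any bounded, compactly supported $w$, we have $h_y(z+k*z')z'=0$. Therefore
\begin{align}\label{second}
h(a)-h(E(a,w))=\int\big[h_y(z+k*z')-h_y(z)\big]z'\,d\tau=\int\!\!\int_0^1h_{yy}\big(z+s\,(k*z')\big)[k*z',z']\,ds\,d\tau .
\end{align}
For the pulse above, this equals
\begin{align*}
\varepsilon^2k_S\,h_{yy}(a)[F(a)v,F(a)v]+o(\varepsilon^2),\qquad k_S=\int_0^S\!\!\int_0^\tau k(\sigma)\,d\sigma\,d\tau .
\end{align*}
Here $k_S/S\to\|k\|_1$ as $S\to\infty$. For $\alpha=1/2$, the substitution $1-e^{-\tau}=s^2$ gives
\begin{align*}
\|k\|_1=\int_0^1\frac{2\,ds}{1+s}=2\log2 .
\end{align*}
Compare the gain with the cost $\varepsilon^pS|v|^p/p$, and let $\varepsilon\to0$ and then $S\to\infty$. This proves (i).

Under the assumptions of (ii), polarization gives $|h_{yy}[\xi,\zeta]|\le|A^{1/2}\xi|\,|A^{1/2}\zeta|$. By Young's inequality, \eqref{second} is at most
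\begin{align*}
\|k\|_1\|A^{1/2}z'\|_2^2\le\kappa_\alpha\|k\|_1\|w\|_2^2 .
\end{align*}
This equals $\frac12\|w\|_2^2$ if $\alpha=1/2$ and vanishes if $\alpha<1/2$. By \eqref{env}, $h$ is stable.

Under the assumptions of (iii) we have $p<2$. By \eqref{second}, \eqref{quad} and the boundedness of $h$,
\begin{align*}
h(a)-h(E(a,w))\le C\min\{1,\|w\|_p^2\}\le C\|w\|_p^p,
\end{align*}
with $C$ independent of $a$ and $w$. This proves (iii). \qed

\subsection{Proof of Theorem \ref{T4}.}

\emph{Step 1: the cost inside the windows.} Set a control $u$ equal to zero on all windows $W_i(c)$. The resulting value of $J_0$ is at least $V_0$. By \eqref{lip},
\begin{align}\label{cut}
\frac1p\sum_i\int_c^\infty|w_i|^p\,d\tau\le J_0(u)-V_0+Ce^{-c/r},\qquad c\ge c_* .
\end{align}
For $u\in\mathcal M$ the right side decays exponentially. So every $w_i$ is integrable, and $u$ is admissible.

\emph{Step 2: compactness.} Put $\Lambda=p\log N$ and $c_N=\sqrt\Lambda$. Consider a sequence $N\to\infty$ and controls such that
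\begin{align}\label{near}
|u_N|\le N,\qquad J_0(u_N)-V_0=O(\Lambda^{1-p}),\qquad u_N\rightharpoonup u^* .
\end{align}
By Lemma \ref{L2}, $u^*\in\mathcal M$ and $\|u_N\|_p\to\|u^*\|_p$. Hence $u_N\to u^*$ in $L^p$. Define $\xi_{i,N}$ and $\omega_{i,N}$ by \eqref{scale}, using $c_N$ and $\Lambda$. Inequality \eqref{cut} at $c=c_N$ gives
\begin{align}\label{energy}
\frac1p\sum_i\|\omega_{i,N}\|_p^p\le\Lambda^{p-1}\big(J_0(u_N)-V_0\big)+o(1).
\end{align}
At $c=c_N/2$, it gives $\mu_{i,N}(c_N)\to0$.

We next identify the two ends of $\xi_{i,N}$. Let $l_N=r(p-1)\log\Lambda$, so that $e^{-l_N/r}=\Lambda^{1-p}$. For $c_*\le l\le l_N$, \eqref{cut} gives $\int_l^\infty|w_{i,N}|^p\le Ce^{-l/r}$. Apply H\"older's inequality on unit intervals up to $l_N$, and then on $(l_N,c_N)$. For fixed $c$, this gives
\begin{align*}
\int_c^{c_N}|w_{i,N}|\,d\tau\le Ce^{-c/(rp)}+C(c_N/\Lambda)^{1/p'} .
\end{align*}
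By Lemma \ref{L2}, $x_{i,N}(c)\to x_i^*(c)$. Using \eqref{tail} and letting $c\to\infty$, we obtain $\xi_{i,N}(0)\to y^*(t_i)$.

At the other end, $|w_{i,N}|\le Ne^{-\alpha\tau}$ and $e^{\alpha\Lambda}=N$. Hence
\begin{align*}
\int_{c_N+\Lambda}^\infty|w_{i,N}|\,d\tau\le\frac{e^{-\alpha c_N}}{\alpha},
\end{align*}
and \eqref{tail} gives $y_N(t_i)-\xi_{i,N}(1)\to0$.

Lemma \ref{L6} now applies along any subsequence with $\omega_{i,N}\rightharpoonup\omega_i$. It yields
\begin{align}\label{conv}
\xi_{i,N}\to\xi_i\ \text{uniformly},\qquad\dot\xi_i=F_i(\xi_i)\omega_i,\qquad\xi_i(0)=y^*(t_i),\qquad y_N(t_i)\to\xi_i(1).
\end{align}

\emph{Step 3: the upper bound.} Fix $u^*\in\mathcal M$, points $z_i\in K_i$ and a small $\varepsilon>0$. We must reach the points $z_i$ exactly. We use the following fact from the proof of the Chow--Rashevskii theorem \cite[Section 3.2]{abb}. There are columns $F^1,\dots,F^n$ of $F_i$, possibly repeated, and $\bar s\in(-\varepsilon^2,\varepsilon^2)^n$ at which the map $s\mapsto e^{s_nF^n}\cdots e^{s_1F^1}z_i$ has rank $n$. Thus
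\begin{align*}
s\mapsto e^{-\bar s_1F^1}\cdots e^{-\bar s_nF^n}e^{s_nF^n}\cdots e^{s_1F^1}z_i
\end{align*}
maps a neighbourhood of $\bar s$ diffeomorphically onto a neighbourhood of $z_i$.

On $[0,1-2\varepsilon]$, follow at constant speed a path from $y^*(t_i)$ to $z_i$ of length at most $\dist_i(y^*(t_i),z_i)+\varepsilon$. On $[1-2\varepsilon,1-\varepsilon]$, follow the above $2n$ arcs, giving equal time to each. On $[1-\varepsilon,1]$, use the zero control. We obtain controls $\omega_i^\zeta\in L^\infty(0,1)$ that depend continuously on $\zeta=(\zeta_1,\dots,\zeta_m)$ in a closed ball centred at $z=(z_1,\dots,z_m)$. They steer \eqref{ode} from $y^*(t_i)$ to $\zeta_i$, and
\begin{align*}
\|\omega_i^\zeta\|_p\le\dist_i(y^*(t_i),z_i)+O(\varepsilon).
\end{align*}

Extend $\omega_i^\zeta$ by zero. Let $u_N^\zeta=u^*1_{\{|u^*|\le N\}}$ outside the windows $W_i(c_N)$, and define it inside them by
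\begin{align*}
w_i(\tau)=\Lambda^{-1}\omega_i^\zeta\big((\tau-c_N)/\Lambda\big).
\end{align*}
For large $N$, this vanishes for $\tau\ge\Lambda$, and so $|u_N^\zeta|\le N$. The control $u_N^\zeta$ differs from $u^*$ on a set of measure $O(e^{-c_N}+N^{-p})$. By \eqref{lip}, uniformly in $\zeta$,
\begin{align}\label{upper}
J_0(u_N^\zeta)\le V_0+\frac{\Lambda^{1-p}}p\sum_i\|\omega_i^\zeta\|_p^p+o(\Lambda^{1-p}).
\end{align}

Let $\Phi_N(\zeta)=(y(t_1),\dots,y(t_m))$ be the values produced by $u_N^\zeta$. The map $\Phi_N$ is continuous. If $\zeta_N\to\zeta$, the controls $u_N^{\zeta_N}$ satisfy \eqref{near}, so \eqref{conv} gives $\Phi_N(\zeta_N)\to\zeta$. Hence $\Phi_N$ converges to the identity uniformly on the ball. For large $N$, Brouwer's theorem applied to $\zeta\mapsto z+\zeta-\Phi_N(\zeta)$ gives a $\zeta$ with $\Phi_N(\zeta)=z$. The instant costs of the corresponding control are exactly $\min h^i$.

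Since $\varepsilon$, $z$ and $u^*$ are arbitrary, \eqref{upper} shows that
\begin{align*}
\limsup_{N\to\infty}\Lambda^{p-1}\Big(V(N)-V_0-\sum_i\min h^i\Big)\le\inf_{u^*\in\mathcal M}\frac1p\sum_i\dist_i(y^*(t_i),K_i)^p=:Q<\infty .
\end{align*}

\emph{Step 4: the lower bound.} Let $u_N$ be nearly optimal, as in the statement. By Step 3, the nonnegative numbers $J_0(u_N)-V_0$ and $h^i(y_N(t_i))-\min h^i$ are $O(\Lambda^{1-p})$. So every sequence $N\to\infty$ has a subsequence satisfying \eqref{near} and \eqref{conv}. The lower semicontinuity of $h^i$ gives $\xi_i(1)\in K_i$. By \eqref{energy}, along this subsequence,
\begin{align*}
Q&\ge\liminf\Lambda^{p-1}\Big(V(N)-V_0-\sum_i\min h^i\Big)\\
&\ge\frac1p\sum_i\|\omega_i\|_p^p\ge\frac1p\sum_i\|\omega_i\|_1^p\ge\frac1p\sum_i\dist_i(y^*(t_i),K_i)^p\ge Q .
\end{align*}
All these inequalities are therefore equalities. This proves \eqref{law}, and shows that $u^*$ attains the minimum, that $|\omega_i|$ is constant, and that $\xi_i$ is a shortest path to $K_i$.

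Finally, the forecast at time $t_i-N^{-p\theta}$ is $\xi_{i,N}(\theta-\Lambda^{-1/2})$, which converges to $\xi_i(\theta)$ uniformly on $[\theta_0,1]$. By the second estimate in \eqref{tail}, the state differs from the forecast by $O(\Lambda^{-1/r})$ in $L^r(\theta_0,1)$. \qed

\begin{example}
The constant $\kappa_*=1/(4\log2)$ is an exact threshold for existence. Let $\alpha=1/2$, $n=2$, $d=m=1$, $t_1=T=1$, and
\begin{align*}
B(t,s,y)=F(y)=\frac{(-y_2,y_1)^\top}{\max\{1,|y|\}},\qquad h_\kappa(y)=\frac\kappa2\max\{|y|^2-1,0\},\quad\kappa>0 .
\end{align*}
The maximum of two stable functions is stable, so Theorem \ref{T3}(ii) shows that $h_\kappa$ is stable for $\kappa\le\kappa_*$. For $\kappa<\kappa_*$, Theorem \ref{T1}(iii) gives an admissible optimal control for all $b$, $g$ and $\eta$ satisfying (A1) and (A2).

Let $\kappa>\kappa_*$. Then $\hat h_\kappa\ge h_{\kappa_*}$. By \eqref{second}, the pulse $\varepsilon1_{(0,S)}$ lowers $\frac12|a|^2$ by $\varepsilon^2k_S+O(\varepsilon^3)$, uniformly for $|a|\ge1$, and it costs $\varepsilon^2S/2$. Repeat it until the unit disc is reached, using the stability of $\hat h_\kappa$ at each step. Since $S/(2k_S)\to\kappa_*$, letting $\varepsilon\to0$ and then $S\to\infty$ gives
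\begin{align*}
\hat h_\kappa=h_{\kappa_*}.
\end{align*}
By Theorem \ref{T2}, raising the weight of the instant cost beyond $\kappa_*$ does not change the optimal value.

Now take $b=0$, $g=0$ and $\eta\equiv a$ with $|a|>1$. The infimum of $J$ over bounded controls is $h_{\kappa_*}(a)$. For an admissible control we have $x'\in L^1\cap L^2$, and the identity \eqref{second} remains valid for $\frac12|y|^2$. The Fourier transform of $k$ has modulus less than $\|k\|_1$ at nonzero frequencies. So if $x'\ne0$, Plancherel's theorem gives
\begin{align*}
\frac12|a|^2-\frac12|y(1)|^2=\int x'\cdot(k*x')\,d\tau<2\log2\,\|w\|_2^2,
\end{align*}
and hence $J(u)>h_{\kappa_*}(a)$. If $x'=0$, then $J(u)\ge h_\kappa(a)>h_{\kappa_*}(a)$. Thus for $\kappa>\kappa_*$ this problem has no admissible optimal control.
\end{example}

\begin{example}
Consider the unicycle with Abel memory,
\begin{align*}
y(t)=\int_0^t\frac{u_1(s)\,(\cos y_3(s),\sin y_3(s),0)^\top+u_2(s)\,(0,0,1)^\top}{\sqrt{t-s}}\,ds,\quad t\in[0,1].
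\end{align*}
Its two fields are bracket generating. Let $z\ne0$, and apply Theorem \ref{T4} with $g=0$, $h(z)=0$ and $h=+\infty$ elsewhere. We obtain
\begin{align*}
\inf\Big\{\frac12\int_0^1|u|^2\,dt:\ |u|\le N,\ y(1)=z\Big\}=\frac{\dist(0,z)^2+o(1)}{4\log N},
\end{align*}
where $\dist$ is the sub-Riemannian distance of the unicycle without memory.
\end{example}

\end{document}
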